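# WHEN POLYNOMIAL PROBES MUST FAIL: A KRAFT INEQUALITY FOR THE ORDER SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order spectrum records how much of a target's variance is recovered by polynomial probes of each degree. A change of coordinates can alter the order of one target. We show that the orders of many targets obey a joint constraint that no choice of coordinates avoids. For $[0,1]$-valued targets and an arbitrary $d$-dimensional representation, we prove an analogue of Kraft's inequality, which bounds a weighted sum of population $R^2$ scores in terms of $d$ and the total correlation of the targets. For independent binary targets, the inequality has a converse. Together with a count of monomials, it determines the least width at which every target reaches $R^2\ge r$, for arbitrary frequencies and arbitrary prescribed probe degrees, up to a factor depending only on $r\in(0,1)$. The matching encoders are nonlinear and use unrestricted precision. When the frequencies are equal, linear superposition attains the optimal width for the average score, including the leading constant, in an explicit asymptotic regime. When they differ, linear encoders can need a logarithmic factor more width than nonlinear ones, already for quadratic probes.

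## 1 INTRODUCTION

A layer of a neural network is believed to carry many more features than it has coordinates (Elhage et al., 2022). Probing usually examines these features one at a time, and a low score is then read as a fact about how that feature is encoded. However, the features compete for the same coordinates. To interpret a failed probe, one needs to know whether any representation of that width could have made all the probes succeed.

Anonymous (2027) organize probes by polynomial degree and call the resulting decomposition of predictable variance the order spectrum. They identify it with a Hermite decomposition for Gaussian representations and bound the discrepancy near that case. Two obstacles remain. Their condition on the representation law fails in their main OthelloGPT and JEPA measurements, and they show that an invertible map can turn a quadratic target into a linear one. It is therefore unclear whether order obeys any law that is independent of distribution and coordinates.

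We give such a law by considering all targets at once. First, we prove a **Kraft inequality for the order spectrum** (Theorem 1). For independent $[0,1]$-valued targets $Y_i$ with variances $v_i$, every representation $Z\in\mathbb R^d$ and all degrees $k_i$ satisfy

$$\sum_i v_i\log\Big(1+\frac{\theta^{k_i}}{4v_i}\Big)R^2_{\le k_i}(Y_i;Z)\le d\log\frac1{1-\theta}\qquad\text{for all }0<\theta<1.$$

Dependence among the targets adds their total correlation to the right-hand side.

Second, we prove a converse for independent binary targets (Theorem 2). Up to a factor in width that depends only on the required score, this inequality and the count of monomials are the only obstructions to a prescribed list of orders. Kraft's theorem describes the lists of codeword lengths that a prefix code can have. Ours describes the lists of probe degrees that a representation can support.

Finally, we compare linear encoders with this optimum, again for independent binary targets. Suppose that $m=d^a$ equally frequent targets have $d^b$ active on average, where $0\le b<1<a$. Then the average score of every representation vanishes at degrees below $(a-b)/(1-b)$, while random linear superposition succeeds at all larger degrees (Theorem 3). With unequal frequencies, linear encoders can lose a factor of order $\log m$ in width (Theorem 4).

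Sections 2 and 3 state the inequality and its converse. Sections 4 and 5 treat linear encoders. Section 6 discusses earlier work, and Section 7 gives the limitations. All proofs are in the appendices.

## 2 A Kraft Inequality for the Order Spectrum

In this section, we define the probe scores without distributional assumptions and state the constraint that they satisfy.

**Preliminaries:** Let the targets $Y=(Y_1,\dots,Y_m)$ and the representation $Z\in\mathbb R^d$ be jointly distributed, with $0<v_i=\mathrm{Var}(Y_i)<\infty$. We call $d$ the width. The representation may be noisy, discontinuous in $Y$, or dependent on other inputs. Logarithms are natural. The total correlation of the targets is

$$\mathrm{TC}(Y)=\mathrm{KL}\Big(\mathrm{Law}(Y)\,\Big\|\,\bigotimes_i\mathrm{Law}(Y_i)\Big).$$

It vanishes exactly when the targets are independent.

**Definition 1** (Probe scores). *The population score of degree $k$ is*

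$$R^2_{\le k}(Y_i;Z)=1-\frac1{v_i}\min_{\deg P\le k}\mathbb E\big(Y_i-P(Z)\big)^2.$$

The minimum is an orthogonal projection onto the finite-dimensional space of square-integrable polynomials of degree at most $k$, so $Z$ needs no moments. The increments $R^2_{\le k}-R^2_{\le k-1}$ are those of the probe ladder of Anonymous (2027). For standard Gaussian $Z$ they equal the Hermite energies. We use the term order spectrum for these increments under any law.

One constraint is elementary. Standardized independent targets are orthonormal and orthogonal to constants, so Bessel's inequality gives the **monomial count**

$$\sum_i R^2_{\le k}(Y_i;Z)\le\binom{d+k}{k}-1. \tag{1}$$

This treats the monomials as unrelated features. They are in fact functions of only $d$ variables, which leads to a further constraint.

**Theorem 1.** *Let $Y_1,\dots,Y_m$ take values in $[0,1]$, and let $Z$ be any random vector in $\mathbb R^d$. For all integers $k_i\ge1$ and all $\theta\in(0,1)$,*

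$$\sum_{i=1}^m v_i\log\Big(1+\frac{\theta^{k_i}}{4v_i}\Big)\,R^2_{\le k_i}(Y_i;Z)\;\le\; d\log\frac1{1-\theta}+\mathrm{TC}(Y). \tag{2}$$

The right-hand side depends on the representation only through its width. The same bound therefore applies after any whitening, Gaussianization, or other change of coordinates on $\mathbb R^d$.

For example, take $d=4096$ and four million independent binary targets, each active with probability $10^{-4}$. A quadratic probe has more than eight million coefficients, so equation 1 gives no information. Equation 2 with $\theta=0.04$ shows that the average quadratic score is below $0.26$ for every representation.

The proof applies a monomial count to all products of the probes simultaneously, weighting products of degree $g$ by $\theta^g$. The main difficulty is that the probes are inexact, and multiplying them compounds their errors. A pointwise inequality converts the logarithm of a suitably normalized product into a sum of squared errors. We give the details in Appendix A.

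## 3 Characterizing the Attainable Orders

For the rest of the paper, the targets are independent and $Y_i\sim\mathrm{Bernoulli}(p_i)$ with $0<p_i\le1/2$. The last restriction loses nothing, because $Y_i$ and $1-Y_i$ have the same scores. We call $p_i$ the frequency of target $i$ and prescribe an order $k_i\ge1$ for it.

**Definition 2** (Kraft width). *The Kraft width $W$ of the list $(p_i,k_i)_{i\le m}$ is the least positive integer such that*

$$\sum_i p_i\log\Big(1+\frac{\theta^{k_i}}{p_i}\Big)\le W\log\frac1{1-\theta}\qquad\text{for all }\theta\in(0,1), \tag{3}$$

$$\#\{i:k_i\le k\}<\binom{W+k}{k}\qquad\text{for all }k\ge1. \tag{4}$$

Both conditions hold with $m$ in place of $W$, so $W\le m$.

**Theorem 2.** *Fix $r\in(0,1)$. For independent binary targets as above, let $d_r$ be the least width of a representation satisfying $R^2_{\le k_i}(Y_i;Z)\ge r$ for every $i$. Then*

$$\frac r5\,W\le d_r\le C_r\,W,$$

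*where $C_r$ depends only on $r$. The upper bound is attained by a deterministic function of $Y$.*

The constants do not depend on the number of targets, their frequencies, or their orders. The guarantee holds for each target individually.

Sufficiency requires more than giving each kind of target its own coordinates. A rare target of order $k\ge2$ constrains equation 3 mainly when $\theta$ is comparable to $p^{1/k}$. Since each $\theta$ is tested separately, the theorem implies that targets at many such scales can reuse the same coordinates. Our encoder writes the scales at widely separated amplitudes. Small entries barely affect the probes for large ones. In the other direction, the large entries are spaced so that every unwanted monomial in a later probe contains a factor that is zero when that probe's scale is written. The proof is in Appendix B.

For equal frequencies and orders, the answer has a closed form.

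**Corollary 1.** *Let $p_i=p$ and $k_i=k$ for all $i$. Write $s=mp$ and $L=\log(1/p)$, and let $w_0$ be the least positive integer with $m<\binom{w_0+k}{k}$. Up to factors depending only on $r$,*

$$d_r\asymp\max\{w_0,\;sD\},\qquad D=\begin{cases}k\,p^{-1/k},&k\le L,\\[2pt] L/\log(1+k/L),&k>L.\end{cases}$$

Here $D$ is the width needed per active target. It equals $1/p$ for affine probes and is of order $1/\sqrt p$ for quadratic probes. It falls to order $\log(1/p)$ at degree $\log(1/p)$, and decreases only logarithmically in the degree after that. Appendix C contains the calculation.

## 4 Order Spectrum in Superposition

The standard model of superposition is a linear encoder $Z=\sum_iY_ia_i$ with nearly orthogonal directions $a_i$ (Elhage et al., 2022). Theorem 1 lets us compare it with all other encoders. Let $\bar R^2_{\le k}$ denote the average score over the $m$ targets.

**Theorem 3.** *Let the targets be independent with common frequency $p\le1/2$, and put $s=mp$.*

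*(a) Let $Z=\sum_iY_ia_i+\zeta$. The $a_i$ are drawn independently and uniformly from $\{\pm1\}^d$ and then fixed, and the noise $\zeta$ is independent of everything else, with independent centered coordinates of variance $\nu\ge0$. For $1\le k<d$ and $\lambda=(s+k+\nu)/(d-k)$,*

$$\mathbb E_{a_1,\dots,a_m}\big[1-\bar R^2_{\le k}\big]\le\frac{k!\,\lambda^k}{p}+2\big(e^{k^2\lambda}-1\big). \tag{5}$$

*(b) Fix $0\le b<1<a$ and $k$, and let $d\to\infty$ with $m=\lceil d^a\rceil$ and $s=d^b$. Put $k_*=(a-b)/(1-b)$. If $k<k_*$, then $\bar R^2_{\le k}\to0$ uniformly over all representations of width $d$. If $k>k_*$, then $\bar R^2_{\le k}\to1$ in probability for the encoder in (a) with $\nu=O(s)$.*

*(c) Fix $r\in(0,1)$, and suppose that $k\to\infty$, $kp^{1/k}\to0$ and $k/s\to0$. The least width at which some representation has $\bar R^2_{\le k}\ge r$ is*

$$(1+o(1))\;r\,\frac ke\;s\Big(\frac ms\Big)^{1/k},$$

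*and a linear encoder attains this asymptotic width.*

When $k_*$ is not an integer, part (b) shows that the average spectrum of random superposition concentrates on the single degree $\lceil k_*\rceil$. For $m=d^{3/2}$ and $s=d^{4/5}$, the monomial count permits order two, but the order is four, and no encoder can lower it. Every target in this example is stored along a fixed direction. A high measured order can therefore result from compression alone, and is not by itself evidence of a nonlinear encoding. The proof is in Appendix D.

## 5 Quadratic Accessibility under Linear Encoders

The reuse of coordinates in Theorem 2 can exceed what any linear encoder achieves. For quadratic probes, a linear encoder pays for different frequency scales additively.

**Theorem 4.** *For independent binary targets and any linear encoder $Z=\sum_iY_ia_i\in\mathbb R^d$,*

$$\sum_i\sqrt{v_i}\;R^2_{\le2}(Y_i;Z)\le\frac52\,d. \tag{6}$$

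*In particular, fix $r\in(0,1)$ and an integer $w\ge3$, and take frequencies $p_i=(w/i)^2$ for $2w\le i\le w^2$. Some encoder of width at most $4C_rw$ gives every target a quadratic score of at least $r$. Every linear encoder with this property has width at least $(r/3)\,w\log(w/2)$.*

Thus the optimality of linear superposition depends on the distribution of feature frequencies. We prove the theorem in Appendix E.

## 6 Related Work

Polynomial probes have been studied for safety monitoring (Oldfield et al., 2026) and through affine symmetry (Lee & Kondor, 2026). The order spectrum and the examples of its coordinate dependence that motivate this paper are due to Anonymous (2027).

Capacity results for superposition have mainly concerned linear encoders; Shi et al. (2026) give a survey. Scherlis et al. (2022) show that the capacities of linearly embedded features sum to at most the width, which corresponds to equation 1 at degree one. Garg et al. (2026) show that linear encoding with linear recovery of all $s$-sparse inputs needs width nearly quadratic in $s$. Their error criterion is worst-case, so their bounds and ours are not directly comparable. Monomial counts also appear in model reduction with polynomial decoders (Buchfink et al., 2024).

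The closest argument to our lower bound comes from static set membership. Buhrman et al. (2002) and Radhakrishnan et al. (2002) show, in suitable parameter ranges, that storing $s$-element subsets of $[m]$ with $k$ bit probes per query takes $\Omega(ks(m/s)^{1/k})$ bits. The latter authors multiply the query polynomials and count dimensions, and we borrow that idea. The scaling in the first case of Corollary 1 is thus theirs in the bit-probe setting, where this bound requires that there be no false positives. Theorem 1 allows real coordinates, two-sided mean-square error at any score, unequal frequencies and degrees, and dependent targets. We are not aware of an earlier inequality of this kind or of an earlier characterization like Theorem 2.

Several other ingredients are classical. Barvinok (2002) bounds suprema through the dimension spanned by tensor powers. Taking many copies to remove a lower-order term is the device in Karush's (1961) proof of the Kraft–McMillan inequality. We use random coding with expurgation (see Cover & Thomas, 2006), and the probe in Theorem 3 is a U-statistic (Hoeffding, 1948). Storing different items at different magnitudes resembles the "onion" representations observed in recurrent networks by Csordás et al. (2024).

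## 7 Conclusion

The joint order spectrum of bounded targets is constrained by width, whatever the encoder and the representation law. For independent binary targets, two explicit conditions describe the attainable lists of orders, up to a factor in width that depends only on the required score.

The results concern population $R^2$ for polynomial probes. They do not limit thresholded readouts or address the sample size needed to fit a probe. The encoders in Theorem 2 use unrestricted numerical precision, and we do not claim that training finds them. For strongly dependent targets, the total correlation can make Theorem 1 uninformative. A characterization under bounded precision, and one with a different required score for each target, remain open.

## REFERENCES

Anonymous. When linear probes go blind: The order spectrum of learned representations. Submitted to ICLR, 2027.

Alexander Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2, 2002.

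Patrick Buchfink, Silke Glas, and Bernard Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. *Comptes Rendus Mathématique*, 2024.

Harry Buhrman, Peter Bro Miltersen, Jaikumar Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM Journal on Computing*, 31(6), 2002.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Róbert Csordás, Christopher Potts, Christopher D. Manning, and Atticus Geiger. Recurrent neural networks learn to store and generate sequences using non-linear representations. In *BlackboxNLP*, 2024.

Nelson Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Nikhil Garg, Jon Kleinberg, and Kenny Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

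Jack Karush. A simple proof of an inequality of McMillan. *IRE Transactions on Information Theory*, 7(2), 1961.

Su Hyeong Lee and Risi Kondor. Deep minds and shallow probes. arXiv:2605.11448, 2026.

James Oldfield, Philip Torr, Ioannis Patras, Adel Bibi, and Fazl Barez. Beyond linear probes: Dynamic safety monitoring for language models. In *ICLR*, 2026.

Jaikumar Radhakrishnan, Pranab Sen, and S. Venkatesh. The quantum complexity of set membership. *Algorithmica*, 34, 2002. arXiv:quant-ph/0007021.

Adam Scherlis, Kshitij Sachan, Adam S. Jermyn, Joe Benton, and Buck Shlegeris. Polysemanticity and capacity in neural networks. arXiv:2210.01892, 2022.

Dai Shi, Xiaoyu Li, Andi Han, and José Miguel Hernández-Lobato. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862, 2026.

## A PROOF OF THEOREM 1

We begin with the pointwise inequality that handles inexact probes.

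**Lemma 1.** *Let $c>0$, $\beta=\sqrt c$ and $\tau=4(e^c-1)$. For $|\xi|\le1$ and $y\in\mathbb R$,*

$$\frac{1+2\beta\xi y+\tau\xi^2y^2}{1+y^2}\ge\exp(2\beta\xi y-y^2).$$

*Proof.* Put $x=\xi y$ and $\varphi=2\beta x-x^2$. The function $(1+y^2)e^{-y^2}$ decreases in $|y|$, and $|y|\ge|x|$. It therefore suffices to prove

$$(1+x^2)e^{\varphi}\le1+2\beta x+\tau x^2.$$

If $x\le0$, the left-hand side is at most $e^{2\beta x}\le1+2\beta x+2cx^2$, and $2c\le\tau$.

If $x>0$, then $(1-\varphi)e^\varphi\le1$ gives

$$(1+x^2)e^\varphi=(1-\varphi)e^\varphi+2\beta xe^\varphi\le1+2\beta x+2\beta x(e^\varphi-1).$$

This suffices when $\varphi\le0$. Otherwise $0<\varphi\le\min\{c,2\beta x\}$, and convexity gives $e^\varphi-1\le\varphi(e^c-1)/c$. The last term is then at most $4\beta^2x^2(e^c-1)/c=\tau x^2$. □

*Proof of Theorem 1.* Assume $\mathrm{TC}(Y)<\infty$. Let $\xi_i=Y_i-\mathbb EY_i\in[-1,1]$, and let $P_i$ be an optimal probe of degree at most $k_i$ for $\xi_i$. Then

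$$\mathbb E\big[2\xi_iP_i(Z)-P_i(Z)^2\big]=v_iR^2_{\le k_i}(Y_i;Z). \tag{7}$$

Set $\tau_i=\theta^{k_i}/v_i$, $c_i=\log(1+\tau_i/4)$ and $\beta_i=\sqrt{c_i}$. Define

$$u(z)=\bigotimes_{i=1}^m\begin{pmatrix}1\\ \beta_iP_i(z)\end{pmatrix},\qquad G(\xi)=\bigotimes_{i=1}^m\begin{pmatrix}1&\beta_i\xi_i\\ \beta_i\xi_i&\tau_i\xi_i^2\end{pmatrix}.$$

Since $\beta_i^2\le\tau_i$, the matrix $G(\xi)$ is positive semidefinite. Applying Lemma 1 to each factor, with $y=\beta_iP_i(z)$, gives

$$\frac{u(z)^{\mathsf T}G(\xi)u(z)}{\|u(z)\|^2}\ge\exp\Big(\sum_ic_i\big(2\xi_iP_i(z)-P_i(z)^2\big)\Big). \tag{8}$$

We next bound the left-hand side uniformly in $z$. The coordinates of $u(z)$ are the products $\prod_{i\in S}\beta_iP_i(z)$ for $S\subseteq[m]$. Let $E_g$ be the coordinate subspace indexed by the sets with $\sum_{i\in S}k_i=g$. The component of $u(z)$ in $E_g$ is a vector-valued polynomial of degree at most $g$ in $d$ variables. Its values span a subspace $U_g\subseteq E_g$ with $\dim U_g\le\binom{d+g}{g}$.

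Let $\Pi$ be the orthogonal projection onto $\bigoplus_gU_g$. This space contains every $u(z)$, so $u(z)u(z)^{\mathsf T}/\|u(z)\|^2\preceq\Pi$. Hence the left-hand side of equation 8 is at most

$$F(\xi):=\mathrm{tr}\big(\Pi\,G(\xi)\big).$$

Let $\mathbb E_\otimes$ denote expectation under the product of the marginal laws. Then $\mathbb E_\otimes G=\bigotimes_i\mathrm{diag}(1,\theta^{k_i})$, which acts on $E_g$ as multiplication by $\theta^g$. Therefore

$$\mathbb E_\otimes F=\sum_g\theta^g\dim U_g\le\sum_{g\ge0}\binom{d+g}{g}\theta^g=(1-\theta)^{-(d+1)}.$$

The function $F$ is continuous and, by equation 8, positive on $[-1,1]^m$. Thus $\log F$ is bounded there. We use the Donsker–Varadhan inequality, which states that $\mathbb E_\mu h\le\log\mathbb E_{\mu'}e^h+\mathrm{KL}(\mu\|\mu')$ for bounded measurable $h$. With equations 7 and 8, it yields

$$\sum_ic_iv_iR^2_{\le k_i}(Y_i;Z)\le\mathbb E\log F(\xi)\le(d+1)\log\frac1{1-\theta}+\mathrm{TC}(Y).$$

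Finally, apply this inequality to $n$ independent copies of $(Y,Z)$, viewed as $nm$ targets and one representation of width $nd$. The total correlation is multiplied by $n$, and no target's score decreases. Dividing by $n$ and letting $n\to\infty$ replaces $d+1$ by $d$. □

## B PROOF OF THEOREM 2

### B.1 Necessity

Suppose that a representation of width $d$ gives every target a score of at least $r$ at its prescribed order. Put $q=\lceil4/r\rceil\le5/r$.

For $x>0$, the function $v\mapsto v\log(1+x/(4v))$ is increasing. Since $v_i\ge p_i/2$, this fact and concavity of the logarithm give

$$v_i\log\Big(1+\frac{x}{4v_i}\Big)\ge\frac{p_i}2\log\Big(1+\frac x{2p_i}\Big)\ge\frac{p_i}4\log\Big(1+\frac x{p_i}\Big).$$

Theorem 1 thus implies equation 3 with $qd$ in place of $W$. By equation 1,

$$\#\{i:k_i\le k\}\le q\Big[\binom{d+k}k-1\Big]\le\binom{qd+k}k-1.$$

The second inequality counts nonconstant monomials in $q$ disjoint sets of $d$ variables. Hence $W\le qd\le5d/r$.

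### B.2 Preparation for the construction

Fix $\varepsilon\le(1-r)/7$ with $1/\varepsilon$ an integer. In this appendix, $\lesssim$ hides constants depending only on $\varepsilon$. Target $i$ is *active* when $Y_i=1$.

For any $\eta>0$, we construct $Z$ as a function of $Y$, indicators $A_i\le Y_i$, and polynomials $P_i$ of degree at most $k_i$ such that

$$\Pr(A_i=0\mid Y_i=1)\le3\varepsilon,\qquad|P_i(Z)-A_i|<\eta\ \text{ for every value of }Y. \tag{9}$$

We say that target $i$ is *written* when $A_i=1$. The width will be $\lesssim W$, uniformly in $\eta$. This proves the theorem, because for small $\eta$,

$$\mathbb E(Y_i-P_i(Z))^2\le\big(\sqrt{3\varepsilon p_i}+\eta\big)^2\le7\varepsilon v_i\le(1-r)v_i.$$

**Two consequences of equation 3.** Write $L_i=\log(1/p_i)$. For $t\ge1$ and $0<x\le1/(2e)$,

$$\sum_{i:\,k_i\le tL_i}p_iL_i\le2W\log(1+2t), \tag{10}$$

$$\sum_{i:\,p_i^{1/k_i}\le x}p_ik_i\le2e\,xW. \tag{11}$$

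For equation 10, take $\theta=2t/(1+2t)\ge e^{-1/(2t)}$. Each target in the sum then has $\theta^{k_i}/p_i\ge e^{L_i/2}$. For equation 11, take $\theta=ex\le1/2$. Each target in the sum then has $\theta^{k_i}/p_i\ge e^{k_i}$, and $\log\frac1{1-\theta}\le2\theta$.

**Groups.** A set of targets with total frequency $s$ can be partitioned into at most $1+2s/\varepsilon$ *groups*, each of which is a singleton or has total frequency at most $\varepsilon$. To obtain them, start from singletons and merge two parts whenever their combined frequency is at most $\varepsilon$. At the end, at most one part has frequency at most $\varepsilon/2$.

Each group has total frequency less than one. Given that one member is active, the probability that another member is active is at most $\varepsilon$.

**Layers.** We build encoders in finitely many steps, with $Z^{(0)}=0$ and $Z^{(l)}=Z^{(l-1)}+\alpha_lT_l(Y)$. Suppose that, for every sufficiently small amplitude $\alpha_l>0$, the targets of layer $l$ have probes satisfying $P_i(Z^{(l)})=A_i$ exactly. Then the second condition in equation 9 can be met for all layers together.

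Indeed, $Y$ takes finitely many values and the earlier probes are continuous. At step $l$ we can therefore choose $\alpha_l$ so small that their errors remain strictly below $\eta$. We then fix the probes of layer $l$ and continue.

**Four classes of targets.** By equation 4, at most $W$ targets have $k_i=1$. Each receives its own coordinate. Put $N_k=\binom{W+k}k$, and call a target with $k_i\ge2$ *very rare* if

$$p_i\le\frac{\varepsilon}{N_{k_i}\min\{2^{k_i},N_{k_i}\}}.$$

Each remaining target has *high order* if $k_i\ge12L_i$ and *low order* otherwise. The four classes use disjoint sets of coordinates.

Every target of high or low order satisfies

$$k_ip_i^{-1/k_i}\lesssim W+k_i,\qquad L_i\lesssim W\log(2+k_i/L_i). \tag{12}$$

We drop the index to verify this. The first bound follows from $1/p\le2^kN_k/\varepsilon$ and $N_k\le(e(W+k)/k)^k$. For the second, use $1/p\le N_k^2/\varepsilon$ and $N_k\le(e(1+k/W))^W$. With $x=L/W$, we have $1+k/W\le(1+k/L)(1+x)$, so

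$$x\le\log(1/\varepsilon)+2+2\log(1+k/L)+2\log(1+x).$$

The inequality $2\log(1+x)\le2+x/2$ completes the verification.

### B.3 Very rare targets

List these targets in nondecreasing order of $k_i$, and renumber them $1,2,\dots$. Equation 4 gives $j<N_{k_j}$. Their total frequency is therefore at most

$$\sum_{k\ge2}\varepsilon2^{-k}+\sum_{j\ge1}\frac{\varepsilon}{(j+1)^2}\le2\varepsilon.$$

Starting from $z_0=0$, we choose points $z_j\in\mathbb R^W$ and probes $P_j$ inductively. Since $j<N_{k_j}$, some nonzero polynomial $P_j$ of degree at most $k_j$ vanishes at $z_0,\dots,z_{j-1}$. Choose $z_j$ outside its zero set and so close to $0$ that $|P_l(z_j)|<\eta$ for all $l<j$. This is possible because the earlier probes vanish at $0$. Rescale $P_j$ so that $P_j(z_j)=1$.

If $j$ is the only active target of this class, the encoder writes it by outputting $z_j$. In all other cases it outputs $0$. Equation 9 holds with $W$ coordinates.

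### B.4 Targets of high order

Let $B_j=2^{2^j}$ for $j\ge0$. Assign target $i$ to the largest $j$ with $3L_iB_j^2\le k_i$. Such a $j$ exists because $k_i\ge12L_i$. The targets assigned to $j$ form one layer, and they satisfy $k_i<3B_j^4L_i$.

Let $b_i$ be the least power of two with $2^{b_i}>1/p_i$. Then $b_i\le2\log_2(1/p_i)\le3L_i$. Within a layer, partition the targets sharing a value $b_i=b$ into groups. Each member of such a group has frequency above $2^{-b}$, so the group has fewer than $2^b$ members. Give them distinct nonzero strings of $b$ bits.

If exactly one member is active, the group writes it by recording its string. Otherwise it records the zero string. An active target is thus written with probability at least $1-\varepsilon$.

The values of $b$ are powers of two. By equations 10 and 12, the number of bits recorded by layer $j$ is at most

$$2\max_ib_i+\frac2\varepsilon\sum_ip_ib_i\lesssim W2^j,$$

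where $i$ ranges over the layer. A digit in $\{0,\dots,B_j-1\}$ holds $2^j$ bits. Hence there is a single $w\lesssim W$ such that each layer $j$ fits in a vector $T_j(Y)\in\{0,\dots,B_j-1\}^w$.

Add the layers in increasing order of $j$. For sufficiently small successive amplitudes, each coordinate of $\sum_{l\le j}\alpha_lT_l$ determines all of its digits. It takes at most $\prod_{l\le j}B_l<B_j^2$ values. By Lagrange interpolation, each bit of layer $j$ is a polynomial of degree less than $B_j^2$ in one coordinate.

The indicator $A_i$ is a product of $b_i$ such bits or their complements. Its degree is at most $b_iB_j^2\le k_i$. The layering argument now gives equation 9.

### B.5 Targets of low order

Here $2\le k_i<12L_i$. Equation 12 gives $L_i\lesssim W$, hence $k_i\lesssim W$, and hence $k_ip_i^{-1/k_i}\lesssim W$.

Put $\Lambda=64/\varepsilon^2$. Let $n_i$ be the least power of eight with $n_i\ge\Lambda p_i^{-1/k_i}$. Let $\kappa_i\ge2$ be the power of two with $\kappa_i\le k_i<2\kappa_i$. The targets with $n_i=n$ form one layer. We have

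$$k_in_i\lesssim W,\qquad n\sum_{i:\,n_i=n}p_ik_i\lesssim W. \tag{13}$$

The first bound follows from $n_i<8\Lambda p_i^{-1/k_i}$. For the second, the targets in the sum have $p_i^{1/k_i}<8\Lambda/n$. If $n\ge16e\Lambda$, apply equation 11. Otherwise $n\lesssim1$, and we apply equation 10 with $t=12$, using $k_i<12L_i$.

**Blocks.** A *dyadic interval* is a set of integers $\{j2^h,\dots,(j+1)2^h-1\}$. Partition the targets sharing a pair $(n,\kappa)$ into groups, and give each group a *block* of $4\kappa n$ consecutive coordinates. By equation 13, the blocks of layer $n$ have total length at most

$$8n\max_{i:\,n_i=n}k_i+\frac{8n}\varepsilon\sum_{i:\,n_i=n}p_ik_i\lesssim W.$$

Place the blocks of each layer consecutively from coordinate $0$, in decreasing order of length. Their lengths are powers of two, so they are disjoint dyadic intervals. Blocks of different layers may overlap, and the total width is $\lesssim W$.

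Divide each block into $4\kappa$ dyadic *slots* of length $n$. A *transversal* is a subset of a block with at most one coordinate in each slot.

**The spacing invariant.** We add the layers in decreasing order of $n$ and maintain the following property: after layer $n$, every dyadic interval of length $n$ contains at most one nonzero coordinate.

Consider a group with parameters $(n,\kappa)$. Let $H$ be the set of coordinates in its block that earlier layers made nonzero. Those layers have parameter at least $8n$, and the block consists of $\kappa/2$ dyadic intervals of length $8n$. So $H$ is always a transversal with $|H|\le\kappa/2$. Its law is already fixed, and it is independent of the targets in the current layer.

We will assign each member $i$ a list $\mathcal F_i$ of transversals of size $k_i$. Call an entry $S$ *usable* for $H$ if both of the following hold:

1. No slot meets both $S$ and $H$.
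2. The set $S\cup H$ contains no other entry of any list of the group. Repeated sets count as different entries.

**Lemma 2.** *The lists can be chosen so that, for each member $i$, the list $\mathcal F_i$ has a usable entry with probability at least $1-2\varepsilon$ over $H$.*

*Proof.* Let $m_k$ be the number of members of order $k$. For each $k$, draw $2m_k$ candidate lists, each consisting of $M=4^\kappa/\varepsilon$ uniform transversals of size $k$. All draws are independent. For now, condition 2 refers to all candidate lists.

Fix $H$ and one candidate list. A uniform transversal is obtained by choosing $k<2\kappa$ distinct slots and then a uniform coordinate in each. At every choice of a slot, more than $2\kappa$ slots remain, and at most $\kappa/2$ of them meet $H$. An entry therefore satisfies condition 1 with probability at least $(3/4)^{2\kappa}\ge2^{-\kappa}$. The probability that no entry of the list does so is at most

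$$(1-2^{-\kappa})^M\le2^\kappa/M=\varepsilon2^{-\kappa}.$$

If $S$ satisfies condition 1, then $S\cup H$ is a transversal. An independent uniform transversal of size $k'$ lies inside it with probability at most $n^{-k'}$. Take a union bound over the entries $S$ of our list and all other entries. The probability that some $S$ satisfies condition 1 but violates condition 2 is at most

$$2M^2\sum_jn^{-k_j}\le2M^2\Lambda^{-\kappa}\sum_jp_j\le2\varepsilon^24^{-\kappa}\le\varepsilon2^{-\kappa},$$

where $j$ ranges over the group. Thus each candidate has no usable entry with probability at most $2\varepsilon2^{-\kappa}$.

For each order $k$ present in the group, let $f_k$ be the average, over its candidates, of their probabilities over $H$ of having no usable entry. There are at most $\kappa$ orders. The expectation of $\sum_kf_k$ over the draws is therefore at most $2\varepsilon\kappa2^{-\kappa}\le\varepsilon$.

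Fix a draw with $\sum_kf_k\le\varepsilon$. By Markov's inequality, for every $k$ at least $m_k$ candidates fail with probability at most $2\varepsilon$. Assign $m_k$ of them to the members of order $k$ and discard the others. Discarding lists cannot make a remaining entry unusable. □

**Encoder and probes.** Let $\alpha>0$ be the amplitude of the layer. Suppose that $i$ is the only active member of its group and that $\mathcal F_i$ has a usable entry. The encoder then writes $i$ by setting the coordinates of the first such entry $S$ to $\alpha$. Otherwise it leaves the block unchanged.

Condition 1 preserves the spacing invariant. By Lemma 2 and independence, an active target is written with probability at least $1-3\varepsilon$. Define the degree-$k_i$ probe

$$P_i(z)=\alpha^{-k_i}\sum_{S\in\mathcal F_i}\ \prod_{u\in S}z_u.$$

Evaluate the probes of the group just after its layer is added. If no member was written, the support inside the block is $H$. Since $|H|<\kappa$, every monomial vanishes. If $i$ was written on $S$, the support is $S\cup H$. By condition 2, the monomial of $S$ is the only nonzero one, and by condition 1 it equals $\alpha^{k_i}$.

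In both cases $P_j=A_j$ for every member $j$. The layering argument gives equation 9. Concatenating the encoders of the four classes completes the proof of Theorem 2. □

## C PROOF OF COROLLARY 1

*Proof.* By Definition 2, $W=\max\{w_0,\lceil s\Gamma\rceil\}$, where

$$\Gamma=\sup_{0<\theta<1}\frac{\log(1+\theta^k/p)}{\log\frac1{1-\theta}}.$$

It suffices to show that $\Gamma\asymp D$ with absolute constants. We have $\log(1+\theta^k/p)\le k\log(1+\theta p^{-1/k})\le k\theta p^{-1/k}$, and the denominator is at least $\theta$. So $\Gamma\le kp^{-1/k}$ for all $k$.

If $k\le L$, take $\theta=2p^{1/k}\le2/e$. The numerator is at least $k\log2$ and the denominator is at most $4\theta$. This gives the matching lower bound.

Now let $t=k/L>1$. The choice $\theta=2t/(1+2t)$ gives $\Gamma\ge L/(2\log(1+2t))$, as in equation 10. If $t\le16$, the bound $\Gamma\le kp^{-1/k}\le16eL$ matches it.

Suppose that $t>16$, so that $k\ge2$. When $1-\theta\le t^{-1/2}$, the numerator is at most $2L$, so the ratio is at most $4L/\log t$. When $1-\theta>t^{-1/2}$, the ratio is at most

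$$\theta^{k-1}/p\le\exp\big(L-L\sqrt t/2\big)\le\exp(-L\sqrt t/4)\le\frac4{L\sqrt t}.$$

Since $L\ge\log2$, both bounds are $O(L/\log(1+t))$. □

## D PROOF OF THEOREM 3

*Proof.* **(a)** Let $e_j$ denote the $j$th elementary symmetric polynomial, and use the probe

$$P_i(z)=\binom dk^{-1}e_k(a_{i1}z_1,\dots,a_{id}z_d).$$

Condition on $Y$ and put $N=\sum_{j\ne i}Y_j$. Then $a_{iu}Z_u=Y_i+g_u$. Over the signs and the noise, the variables $g_1,\dots,g_d$ are independent and centered, with variance $N+\nu$. The variables $e_j(g)$ are therefore orthogonal, with second moments $\binom dj(N+\nu)^j$.

When $Y_i=0$, the error $P_i(Z)-Y_i$ equals $e_k(g)/\binom dk$. When $Y_i=1$, it equals $\sum_{j=1}^k\binom kje_j(g)/\binom dj$.

Expand $N^j$ as a sum over tuples of indices. Each successive index either repeats an earlier one or is new, so $\mathbb EN^j\le\prod_{l<j}(s+l)\le(s+k)^j$ for $j\le k$. Consequently $\mathbb E(N+\nu)^j\le(s+k+\nu)^j$. Also $\binom dj\ge(d-k)^j/j!$ and $\binom kj\le k^j/j!$. Since $N$ is independent of $Y_i$,

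$$\mathbb E(P_i(Z)-Y_i)^2\le(1-p)\,k!\,\lambda^k+p\sum_{j=1}^k\frac{(k^2\lambda)^j}{j!}.$$

Dividing by $p(1-p)$ and averaging over $i$ gives equation 5.

**(b)** Put $v=p(1-p)$ and $\theta=e(4v)^{1/k}$. When $\theta<1$, Theorem 1 and $\log(1+e^k)\ge k$ show that every representation satisfies

$$\bar R^2_{\le k}\le\frac{e\,(4v)^{1/k}\,d}{(1-\theta)\,k\,mv}. \tag{14}$$

In the stated regime, this is $O(d^{\,1-b-(a-b)/k})$, which tends to zero if $k<k_*$. In equation 5 we have $\lambda=O(d^{\,b-1})$ and $\lambda^k/p=O(d^{\,a-b-k(1-b)})$. Both tend to zero if $k>k_*$. Markov's inequality gives convergence in probability.

**(c)** In this regime, $\theta\to0$, $v/p\to1$ and $4^{1/k}\to1$. Equation 14 gives the lower bound on the width.

For the upper bound, fix $r'\in(r,1)$ and $\delta>0$. Encode only $m'=\lceil r'm\rceil$ of the targets, using part (a) with $\nu=0$ and

$$d=\Big\lceil(1+\delta)\,\frac ke\,m'p\cdot p^{-1/k}\Big\rceil.$$

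Then $\lambda=(1+o(1))\,e\,p^{1/k}/((1+\delta)k)$. Hence $k^2\lambda\to0$, and Stirling's formula gives

$$\frac{k!\,\lambda^k}p=O(\sqrt k)\Big(\frac{1+o(1)}{1+\delta}\Big)^k\to0.$$

For some choice of signs, the encoded targets thus have average score $1-o(1)$. The other scores are nonnegative, so eventually $\bar R^2_{\le k}\ge r$. Let $r'\downarrow r$ and $\delta\downarrow0$. □

## E PROOF OF THEOREM 4

*Proof.* Put $\sigma_i=\sqrt{v_i}\le1/2$ and $x_i=(Y_i-p_i)/\sigma_i$. Centering $Z$, restricting it to its span, and whitening it leave the scores unchanged. We may therefore assume that $Z=\sum_ix_iu_i$ with $\sum_iu_iu_i^{\mathsf T}=I$. The numbers $\ell_i=\|u_i\|^2$ sum to at most $d$.

For a symmetric matrix $Q$, let $f_Q=Z^{\mathsf T}QZ-\mathrm{tr}\,Q$. Since $x_i^2=1+(1-2p_i)x_i/\sigma_i$,

$$f_Q=\sum_i\frac{1-2p_i}{\sigma_i}(u_i^{\mathsf T}Qu_i)\,x_i+2\sum_{i<j}(u_i^{\mathsf T}Qu_j)\,x_ix_j.$$

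The variables $x_i$ and $x_ix_j$ are orthonormal, and $\sum_{i,j}(u_i^{\mathsf T}Qu_j)^2=\|Q\|_F^2$. Thus

$$|\mathbb E[x_if_Q]|\le\frac{\ell_i}{\sigma_i}\|Q\|_F,\qquad\mathbb Ef_Q^2\ge2\|Q\|_F^2-2\sum_i(u_i^{\mathsf T}Qu_i)^2. \tag{15}$$

Let $V$ be the space of centered polynomials in $Z$ of degree at most two. Let $V_0\subseteq V$ consist of the $f_Q$ such that $u_i^{\mathsf T}Qu_i=0$ whenever $\ell_i>1/2$. There are at most $2d$ such indices and at most $d$ independent linear terms. So the orthogonal complement $V_1$ of $V_0$ in $V$ has dimension at most $3d$.

For the matrices defining $V_0$,

$$\sum_i(u_i^{\mathsf T}Qu_i)^2\le\frac12\sum_i\|Qu_i\|^2=\frac12\|Q\|_F^2.$$

Equation 15 then gives $\mathbb Ef_Q^2\ge\|Q\|_F^2$, and hence $\|\mathrm{Proj}_{V_0}x_i\|\le\ell_i/\sigma_i$. This norm is at most one, so its square obeys the same bound. Using Bessel's inequality on $V_1$, we obtain

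$$\sum_i\sigma_iR^2_{\le2}(Y_i;Z)=\sum_i\sigma_i\|\mathrm{Proj}_{V_0}x_i\|^2+\sum_i\sigma_i\|\mathrm{Proj}_{V_1}x_i\|^2\le d+\frac32d.$$

This proves equation 6.

Now take $p_i=(w/i)^2\le1/4$ for $2w\le i\le w^2$. Then $\sum_i\sigma_i\ge(\sqrt3/2)\,w\log(w/2)$. Since $\sqrt3/5>1/3$, equation 6 gives the stated lower bound for linear encoders.

For general encoders, the function $x\mapsto x^{-2}\log(1+x^2)$ is decreasing on $(0,\infty)$ and has integral $\pi$. Therefore

$$\sum_ip_i\log\Big(1+\frac{\theta^2}{p_i}\Big)\le\int_0^\infty\frac{w^2}{t^2}\log\Big(1+\frac{\theta^2t^2}{w^2}\Big)dt=\pi w\theta\le4w\log\frac1{1-\theta}.$$

There are at most $w^2<\binom{4w+2}2$ targets, all of order two. Hence $W\le4w$, and Theorem 2 supplies an encoder of width at most $4C_rw$. □
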